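# On optimal randomized $p$-values for the Schweder–Spjøtvoll estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under composite null hypotheses, $p$-values calibrated at least favorable parameter configurations (LFCs) are conservative, and the Schweder–Spjøtvoll estimator overestimates the proportion $\pi_0$ of true null hypotheses. Hoang and Dickhaus proved that a one-parameter family of randomized $p$-values is valid if the null distribution functions are star-shaped or convex, and they minimized the bias within that family. We characterize all valid randomizations under either condition. Our main result is that, under every average density of the LFC-based $p$-values, one explicit valid randomization is stochastically smallest. It minimizes the bias for all values of the estimator's tuning parameter at once, and it can reduce the best bias of the one-parameter family by an arbitrarily large factor. For $m$ independent $p$-values, it can be learned from the data while keeping finite-sample validity. For multiple $Z$-tests, learning adds a bias of order at most $m^{-1/2}$, uniformly in the parameters, and this order cannot be improved.

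## 1 Introduction

A $p$-value for a composite null hypothesis is typically uniform only at an LFC and stochastically larger elsewhere in the null. This does not endanger the level of the test, but it distorts the estimation of $\pi_0$. Let $\hat F_m$ denote the empirical cumulative distribution function (ecdf) of $m$ marginal $p$-values. The estimator of Schweder and Spjøtvoll (1982) is
$$\hat\pi_0(\lambda)=\frac{1-\hat F_m(\lambda)}{1-\lambda},\qquad \lambda\in(0,1). \tag{1}$$
Its bias is non-negative for valid $p$-values and can be large for conservative ones.

Extending Dickhaus (2013), Hoang and Dickhaus (2020) replace an LFC-based $p$-value $p$ by
$$U\,\mathbf 1\{p\ge c\}+(p/c)\,\mathbf 1\{p<c\}, \tag{2}$$
where $c\in[0,1]$ and $U\sim\mathrm{Uni}[0,1]$ is independent of the data. Their Theorem 1 shows that (2) is valid for every $c$ if the null cdf $F$ of $p$ is star-shaped, meaning that $F(x)/x$ is non-decreasing. This includes convex $F$. Their Theorem 2 orders the $p$-values (2) in $c$. They also show that some constant $c^\star$ minimizes the bias of (1). This constant depends on $\lambda$ and on the unknown distribution, while their validity results require a threshold that is independent of the data.

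The star-shape condition is the uniform validity of Zhao et al. (2019), who discard large $p$-values and allow the threshold to be a backward stopping time; see also Tian and Ramdas (2019) and Ellis et al. (2020). Ochieng et al. (2024) and Ochieng (2024) carried (2) over to discrete data and interval hypotheses. These methods all treat the composite null by thresholding and rescaling. Optimality has been studied in neighboring problems. Habiger and Rudra (2026) minimize the randomization needed for discrete data under a simple null, and Wang and Ramdas (2026) find log-optimal e-values for the null hypothesis of a monotone mass function.

Estimates of $\pi_0$ also enter adaptive multiple tests (Storey et al. 2004; Meah and Döhler 2026). In that context, Gao and Roquain (2026) attain $\inf_\lambda\{1-G(\lambda)\}/(1-\lambda)$, where $G$ is the average cdf of the $p$-values. They only need the null $p$-values to be valid, and they do not exploit a shape condition.

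We keep the shape conditions of Hoang and Dickhaus and optimize over all randomizations. Theorem 1 characterizes the valid ones and extends the validity and ordering results for (2). Theorem 2, the main result, constructs a stochastically smallest valid randomized $p$-value for an arbitrary average density. Theorem 3 gives a data-driven version which is jointly valid in finite samples and approaches this optimum. Theorem 4 provides lower bounds for all valid procedures.

Section 2 describes the model. Section 3 treats validity and optimality, Section 4 treats the estimation of $\pi_0$, and Section 5 discusses the scope of the results. The longer proofs are in the appendix.

## 2 Model Setup

Let $p_1,\dots,p_m$ be LFC-based $p$-values for null hypotheses $H_1,\dots,H_m$ in a model $(\mathbb P_\vartheta)_{\vartheta\in\Theta}$. Let $I_0$ index the true null hypotheses, and put $\pi_0=|I_0|/m$ and $\pi_1=1-\pi_0$. For subsets of $(0,1)$, $|\cdot|$ denotes Lebesgue measure.

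Among the absolutely continuous cdfs on $[0,1]$, let $\mathcal S$ be the star-shaped ones and $\mathcal C\subset\mathcal S$ the convex ones. These classes express conditions (2.) and (3.) in Theorem 1 of Hoang and Dickhaus (2020). For one-sided tests they correspond to the hazard rate order and the likelihood ratio order, respectively. We fix $\mathcal N\in\{\mathcal S,\mathcal C\}$ and assume the following.

**(A1)** Each $p_j$ has a Lebesgue density $f_j$ on $(0,1)$, with cdf $F_j$.

**(A2)** $F_j\in\mathcal N$ for every $j\in I_0$.

We write $g=m^{-1}\sum_jf_j$ and $G=m^{-1}\sum_jF_j$, and we always use finite, non-negative Borel versions of densities. The dependency structure is arbitrary until Section 4.2.

We call $g$ *U-shaped* if, for some $x^*\in[0,1]$, it is non-increasing on $(0,x^*)$ and non-decreasing on $(x^*,1)$. Two standard models have this property.

**Example 1 (Multiple $Z$-tests).** Let $Z_j\sim N(\eta_j,1)$, $H_j:\eta_j\le0$, and $p_j=1-\Phi(Z_j)$. Then $f_j(x)=\exp(\eta_jz-\eta_j^2/2)$ with $z=\Phi^{-1}(1-x)$. Hence $F_j\in\mathcal C$ under $H_j$. Since $g$ is convex as a function of $z$, it is U-shaped.

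**Example 2 (Multiple $t$-tests).** Consider one-sided $t$-tests of $H_j:\eta_j\le 0$, with non-centrality parameters $\eta_j$ and common degrees of freedom $d$. Write a test statistic as $T=\sqrt d\,Y_0/\|(Y_1,\dots,Y_d)\|$, and put $\chi=\|Y\|$ and $w=Y_0/\chi=T/\sqrt{d+T^2}$. At the LFC, $w$ and $\chi$ are independent. Therefore
$$f_j(x)=\mathbb E\exp(\eta_jw\chi-\eta_j^2/2),\qquad \chi^2\sim\chi^2_{d+1},$$
where $w$ is a decreasing function of the $p$-value $x$. Again $F_j\in\mathcal C$ under $H_j$, and $g$ is U-shaped because it is convex in $w$.

## 3 The randomized $p$-values

### 3.1 General properties

**Definition 1.** A *randomization* is a measurable map $Q(x)=Q(x,\xi)\in[0,1]$, where $\xi$ is independent of the data and has a known distribution. Its *kernel* is $K(x,t)=\mathbb P(Q(x)\le t)$. It is *$\mathcal N$-valid* if
$$\int_0^1K(x,t)\,dF(x)\le t\qquad\text{for all }F\in\mathcal N,\ t\in(0,1).$$
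It is *exact* if $Q(p)$ is uniform whenever $p$ is uniform. We put
$$\Lambda(a,t)=t-\int_a^1K(x,t)\,dx .$$

The kernel of (2) is $K_c(x,t)=\mathbf 1\{x\le ct\}+t\mathbf 1\{x\ge c\}$. The next definition replaces the constant $c$ by a function. Let $\nu(dx)=dx/x$ on $(0,1)$.

**Definition 2.** A *score* is a measurable $\tau:(0,1)\to[0,1]$ such that
$$\nu(\tau>t)=\min\{-\log t,\ \nu(\tau>0)\},\qquad 0<t<1. \tag{3}$$
Put $t_0=\exp\{-\nu(\tau>0)\}$, and let $U_0,U_1,\dots$ be independent and uniform. The *record randomization* with score $\tau$ is
$$Q^\tau(x)=\sup\{t_0U_0,\ \tau(x),\ \tau(xU_1),\ \tau(xU_1U_2),\ \dots\}.$$

In words, the $p$-value is repeatedly multiplied by uniform variables, and the highest score along the way is reported.

**Theorem 1.**

(1.) A randomization is $\mathcal S$-valid if and only if, for each $t$, $\Lambda(a,t)\ge aK(a,t)$ for almost all $a$.

(2.) It is $\mathcal C$-valid if and only if $\Lambda(a,t)\ge at$ for all $a$ and $t$.

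(3.) Let $\tau$ be a score, $B=\{\tau>t\}$, and $y(x)=t\exp\{\nu(B\cap(x,1))\}$. If $p$ has any density $f$ with cdf $F$, then
$$\mathbb P(Q^\tau(p)\le t)=t-\int_By(x)\Big\{f(x)-\frac{F(x)}x\Big\}dx. \tag{4}$$
In particular, every record randomization is exact and $\mathcal S$-valid.

(4.) For exact randomizations $Q$ and $\tilde Q$, the following are equivalent: $\Lambda\le\tilde\Lambda$; $Q(p)\le_{\rm st}\tilde Q(p)$ whenever $p$ has a non-decreasing density; $\tilde Q(p)\le_{\rm st}Q(p)$ whenever $p$ has a non-increasing density.

**Remark 1.**

(a.) The score $\tau(x)=(x/c)\mathbf 1\{x<c\}$, with $\tau=0$ for $c=0$, gives the kernel $K_c$. The integral in (4) is then $tF(c)-F(ct)$, which is the validity criterion of Hoang and Dickhaus. Moreover, $\Lambda(a,t)=\min\{a,t\max(a,c)\}$ is non-decreasing in $c$, so part (4.) contains their Theorem 2. Their versions with random thresholds follow by averaging over $c$.

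(b.) For exact $Q$, the function $\Lambda$ is the copula of $(p,Q(p))$ under a uniform $p$. Conditions (1.) and (2.) then say that this copula is left tail decreasing and positively quadrant dependent, respectively (Nelsen 2006, Section 5.2).

### 3.2 A comparison of all valid randomized $p$-values

For a density $g$ on $(0,1)$ with cdf $G$, define
$$V_g^{\mathcal N}(t)=\sup\Big\{\int_0^1K(x,t)g(x)\,dx:\ K\text{ is the kernel of an $\mathcal N$-valid randomization}\Big\}.$$
Every test $\varphi$ of level $t$ on $\mathcal N$ occurs as such a $K(\cdot,t)$: report $t$ with probability $\varphi(x)$, and $1$ otherwise. Thus $V_g^{\mathcal N}$ is the power envelope for testing $\mathcal N$ against $g$. A single $p$-value attains the whole envelope only if most powerful tests can be chosen to increase with the level. For a composite null this is not automatic. We give a construction for each class.

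For a measurable function $h$, write $u\prec_hx$ if $h(u)<h(x)$, or if $h(u)=h(x)$ and $u>x$.

*Star-shaped nulls.* For $s\in\mathbb R$, let $\mu_s$ be the locally absolutely continuous solution on $(0,1]$ of
$$\mu_s'(x)=\frac{(g(x)-\mu_s(x))_+}{x},\qquad\mu_s(1)=s. \tag{5}$$
Let $\sigma(x)$ be the unique $s$ with $\mu_s(x)=g(x)$; existence and uniqueness are checked in the appendix. Put
$$\tau_g(x)=\exp\big(-\nu\{u:u\prec_\sigma x\}\big),\qquad Q_g^{\mathcal S}=Q^{\tau_g}.$$
For $s\ge0$, let $b_s=\inf\{x\in(0,1]:\mu_s(x)\ge0\}$.

*Convex nulls.* Put $\gamma(x)=|\{u:u\prec_gx\}|$ and $D_r(a)=|\{u\le a:\gamma(u)>r\}|$. Let $\ell^-(x)\le\ell^+(x)$ be the left and right derivatives at $x$ of the greatest convex minorant of $D_{\gamma(x)}$ on $[0,1]$. With a uniform $U$, put
$$Q_g^{\mathcal C}(x)=\operatorname{median}\{\ell^-(x),\,U,\,\ell^+(x)\}.$$

**Theorem 2.** Let $g$ be any density on $(0,1)$, let $p\sim g$, and let $\mathcal N\in\{\mathcal S,\mathcal C\}$. Then $Q_g^{\mathcal N}$ is exact and $\mathcal N$-valid, and
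$$Q_g^{\mathcal N}(p)\le_{\rm st}Q(p)\qquad\text{for every $\mathcal N$-valid randomization }Q.$$
Its cdf $V_g^{\mathcal N}$ is given as follows, for $0<t<1$.

(1.) $\displaystyle V_g^{\mathcal S}(t)=\min_{s\ge0}\{st+G(b_s)\}$.

(2.) $\displaystyle V_g^{\mathcal C}(t)=\int_0^\infty\min_{0\le a\le1}\big[\,|\{x\le a:g(x)>s\}|+t(1-a)\big]\,ds$.

(3.) If $g$ is U-shaped, both expressions equal $\max_{c\in[0,1]}J_G(c,t)$, where
$$J_G(c,t)=G(ct)+t\{1-G(c)\}.$$
In this case, they are attained for all $t$ by one exact, $\mathcal S$-valid randomization with a kernel of the form $K_{c(t)}(x,t)$.

For U-shaped $g$ and one fixed $\lambda$, part (3.) shows that the oracle constant $c^\star$ is optimal even among all valid randomizations. In general, however, no constant is optimal at all levels.

**Corollary 1.** In Example 1, suppose that some $\eta_j$ is positive and some is negative. For $x\ne x^*$, let $\bar x\ne x$ be the point with $g(\bar x)=g(x)$. Then
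$$q^\star=\begin{cases}p/\bar p,&p<x^*,\\ \max\{U,\ \bar p/p\},&p>x^*,\end{cases} \tag{6}$$
is a stochastically smallest valid randomized $p$-value under $p\sim g$, for both classes. For every constant $c$, its cdf strictly exceeds that of (2) at all $t\in(0,1)$, with at most one exception.

*Proof.* Here $g$ is continuous, strictly monotone on either side of $x^*$, and unbounded at both ends. The derivative $\partial_cJ_G(c,t)=t\{g(ct)-g(c)\}$ is positive for $c\le x^*$ and negative near $1$. Hence a maximizer lies in $(x^*,1)$ and satisfies $\bar c/c=t$. The ratio $\bar c/c$ is strictly decreasing in $c$. So the maximizer $c(t)$ is unique and is different for different $t$. Finally, the kernel of (6) is $K_{c(t)}(x,t)$. ∎

In particular, in this model $c^\star$ is determined by the equation $g(\lambda c^\star)=g(c^\star)$.

## 4 Estimation of the proportion of true null hypotheses

### 4.1 The smallest attainable bias

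Write $V=V_g^{\mathcal N}$, and define
$$\pi^\star(\lambda)=\frac{1-V(\lambda)}{1-\lambda},\qquad \bar\pi=\sup\{\pi:\pi F'\le g\text{ a.e. for some }F\in\mathcal N\}.$$
Thus $\bar\pi$ is the largest null proportion compatible with $g$. For monotone densities, this parameter was studied by Arias-Castro and Jiang (2021).

**Corollary 2.** Assume (A1) and (A2). If a common $\mathcal N$-valid randomization is applied to $p_1,\dots,p_m$ before computing (1), then
$$\mathbb E_\vartheta[\hat\pi_0(\lambda)]\ge\pi^\star(\lambda)\ge\bar\pi\ge\pi_0 .$$
For $Q_g^{\mathcal N}$, the first inequality is an equality for every $\lambda$. Moreover, $\pi^\star(\lambda)\to\bar\pi$ as $\lambda\uparrow1$.

The proof is in the appendix. By stochastic minimality, $Q_g^{\mathcal N}$ also minimizes the mean of every average of a bounded non-decreasing function of the $p$-values. Estimators of this form are considered by Meah and Döhler (2026).

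Without U-shape, the gain over (2) is unbounded under either shape condition.

**Example 3.** Fix $\lambda\in(0,1)$.

(a.) *Convex nulls and concave alternatives.* Let $a=\pi_1\in(0,\lambda)$. Let the null $p$-values be $\mathrm{Uni}[a,1]$ and the others $\mathrm{Uni}[0,\lambda]$. On the intervals $(0,a)$, $(a,\lambda)$ and $(\lambda,1)$, the density $g$ equals $a/\lambda$, $1+a/\lambda$ and $1$. The ratio $G(x)/x$ equals $a/\lambda$, $1+a/\lambda-a/x$ and $1$, so $G\in\mathcal S$. Consequently (2) gives a bias of at least $\pi_1$, for every threshold and every tuning parameter.

The test with values $\lambda$, $1$ and $a$ on these three intervals has level $\lambda$ on $\mathcal C$, by Theorem 1(2.). Integrating it against $g$ gives
$$\pi^\star(\lambda)-\pi_0\le\pi_1^2/\lambda .$$
For $\pi_0=0.9$ and $\lambda=1/2$, the mean of the estimator falls from at least $1$ to at most $0.92$. The target of Gao and Roquain (2026) equals $1$ here.

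(b.) *Star-shaped nulls.* Choose $\varepsilon>0$ with $(1+\varepsilon)^2\lambda\le1$. Let the null $p$-values be uniform on $(0,1)$, and the others uniform on $E=\bigcup_{i\ge1}(\lambda^i,(1+\varepsilon)\lambda^i)$. Then $G(\lambda c)=\lambda G(c)$, so (2) gives $\hat\pi_0(\lambda)$ the bias $\pi_1$ for every $c$.

Take $B=(\lambda/(1+\varepsilon),\lambda)\cup((1+\varepsilon)\lambda,1)$ and the score $\tau(x)=\mathbf 1_B(x)\exp\{-\nu(B\cap(x,1))\}$. By (7) below, $K(x,\lambda)$ equals $1/(1+\varepsilon)$ on the interval of $E$ with $i=1$, and $1$ on the rest of $E$. That interval has probability $1-\lambda$ under the alternative. The bias is therefore $\pi_1\varepsilon/(1+\varepsilon)$.

### 4.2 Estimating $\pi_0$ when $g$ is unknown

Hoang and Dickhaus propose to choose $c$ by minimizing the conditional mean of $\hat\pi_0(\lambda)$ given the data. This does not preserve validity. Indeed, for independent uniform $p$-values, the conditional mean is $1$ at $c=0$ and is below $1$ at $c=1$ with positive probability. The resulting bias is negative.

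We instead randomize each $p$-value using only those processed before it. Such predictable plug-in rules are classical in sequential analysis. Hore et al. (2026) use them to learn p-to-e calibrators.

**Definition 3.** Let $j_1,\dots,j_m$ be a uniformly random ordering, independent of the data. Put $q_{j_1}=p_{j_1}$. For $n\ge1$, put $q_{j_{n+1}}=Q_n(p_{j_{n+1}})$, using fresh auxiliary variables, where $Q_n$ is computed from $p_{j_1},\dots,p_{j_n}$ by one of the following rules.

*Rule I.* Let $g_n$ be their histogram with $k$ equal bins. Then $Q_n$ replaces its argument by a uniform draw from the same bin and applies $Q_{g_n}^{\mathcal N}$ to that draw.

*Rule II.* Fix a sequence of cdfs with U-shaped densities which is dense among all such cdfs in the supremum norm. Let $G_n$ be the first member whose distance to the ecdf of $p_{j_1},\dots,p_{j_n}$ is within $1/n$ of the infimum. Then $Q_n$ is the randomization of Theorem 2(3.) for $G_n$.

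From now on, $\hat F_m$ is the ecdf of $q_1,\dots,q_m$, and $\Pi$ denotes averaging over the $k$ bins.

**Theorem 3.** Assume (A1), and let $p_1,\dots,p_m$ be independent.

(1.) Under (A2) and either rule, there are independent uniform variables $W_j$, $j\in I_0$, with $W_j\le q_j$. If $p_j$ is uniform, then $W_j=q_j$.

(2.) It holds that $\sup_{0<t<1}\mathbb E_\vartheta|\hat F_m(t)-V(t)|\le\varepsilon_m$, where
$$\varepsilon_m=\begin{cases}\tfrac12\|g-\Pi g\|_1+5\sqrt{k/m}&\text{for Rule I and any }g,\\[2pt] 154/\sqrt m&\text{for Rule II and U-shaped }g.\end{cases}$$

Part (1.) does not require U-shape, even under Rule II. For every fixed density $g$, Rule I gives $\varepsilon_m\to0$ if $k\to\infty$ and $k/m\to0$.

**Corollary 3.** Under (A1), (A2) and independence, for all $m$ and $\lambda$,
$$\pi_0\le\mathbb E_\vartheta[\hat\pi_0(\lambda)]\le\pi^\star(\lambda)+\frac{\varepsilon_m}{1-\lambda}.$$
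For $0<\alpha\le1/2$, the statistic
$$\hat\pi^{\rm up}=\inf_{0<\lambda<1}\Big\{\hat\pi_0(\lambda)+\frac{\sqrt{\log(1/\alpha)/(2m)}}{1-\lambda}\Big\}$$
satisfies $\mathbb P_\vartheta(\pi_0\le\hat\pi^{\rm up})\ge1-\alpha$. If $g$ is fixed and $\varepsilon_m\to0$, then $\mathbb P_\vartheta(\hat\pi^{\rm up}>\bar\pi+\delta)\to0$ for every $\delta>0$.

*Proof.* The bounds on the mean follow directly from Theorem 3. By Massart (1990), for $\alpha\le1/2$, the ecdf of $n$ independent uniform variables exceeds the diagonal somewhere by more than $\sqrt{\log(1/\alpha)/(2n)}$ with probability at most $\alpha$. Apply this to the $W_j$, and use $m\{1-\hat F_m(\lambda)\}\ge\#\{j\in I_0:W_j>\lambda\}$ and $|I_0|\le m$. For the last claim, Corollary 2 provides a $\lambda$ with $\pi^\star(\lambda)<\bar\pi+\delta/2$, and Theorem 3(2.) applies at that $\lambda$. ∎

The form of $\hat\pi^{\rm up}$ is taken from Genovese and Wasserman (2004).

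For the lower bounds, a *procedure* is any measurable map from $(p_1,\dots,p_m,\xi)$ to $(q_1,\dots,q_m)\in[0,1]^m$. We call it $\mathcal N$-valid if $q_j$ is valid whenever the $p$-values are independent, (A1) holds, and $F_j\in\mathcal N$. Both rules have this property.

**Theorem 4.** Consider any $\mathcal N$-valid procedure and any $\lambda\in(0,1)$.

(1.) If $p_1,\dots,p_m$ are independent with common density $g$, as in a two-groups mixture model, then $\mathbb E[\hat\pi_0(\lambda)]\ge\pi^\star(\lambda)$.

(2.) In Example 1 with independent coordinates, put $w=\Phi'(\Phi^{-1}(\lambda))$. Then
$$\sup_\vartheta\big\{\mathbb E_\vartheta[\hat\pi_0(\lambda)]-\pi^\star(\lambda)\big\}\ge\frac{w^2}{20(1-\lambda)\sqrt m}.$$

(3.) Suppose that $q_j$ is valid whenever (A1) holds and $F_j\in\mathcal N$, regardless of the dependency structure. Then the supremum in (2.) is at least a positive constant which does not depend on $m$ or on the procedure.

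## 5 Discussion

Under each of the two shape conditions of Hoang and Dickhaus, a best valid randomized $p$-value exists for every average density. For U-shaped densities it matches their oracle at any single $\lambda$. The gains there are that one $p$-value is optimal for all $\lambda$, and that it can be learned at the minimax rate without losing validity. For other densities, the oracle bias itself can be reduced by an arbitrarily large factor.

Optimality here is relative to $\mathcal S$ or $\mathcal C$. A randomization that only needs to be valid in a specified parametric family may do better. Theorems 1 and 2 need no assumption on dependence, whereas Theorem 4(3.) shows that learning the optimum needs one. We have not determined how far independence can be weakened, or the optimal learning rate for densities that are not U-shaped. The constants in Theorem 3 are not optimized, and we have not assessed the two rules numerically.

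## Appendix

### Proof of Theorem 1

Fix $t\in(0,1)$ and suppress it in the notation.

(1.) For $F\in\mathcal S$, the function $M(x)=F(x)/x$ is a cdf on $[0,1]$. It is absolutely continuous apart from a possible atom at $0$. Since $F'=M+xM'$, Fubini's theorem gives
$$\int K\,dF=t-\int_{[0,1]}\{\Lambda(a)-aK(a)\}\,dM(a).$$
The stated condition makes the integrand non-negative almost everywhere. By continuity of $\Lambda$, it also gives $\Lambda(0)\ge0$. Hence it is sufficient. If it fails on a set of positive measure, let $M$ be the uniform distribution on that set. Then $F(x)=xM(x)$ lies in $\mathcal S$ and violates validity.

(2.) and (4.) Non-decreasing densities are the mixtures of $\mathrm{Uni}[a,1]$ densities, and non-increasing densities are the mixtures of $\mathrm{Uni}[0,a]$ densities. Under $\mathrm{Uni}[a,1]$, we have $\mathbb P(Q(p)\le t)=\{t-\Lambda(a)\}/(1-a)$. Under $\mathrm{Uni}[0,a]$, an exact $Q$ has $\mathbb P(Q(p)\le t)=\Lambda(a)/a$. Both assertions follow.

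(3.) The points $xU_1\cdots U_i$, $i\ge1$, form a Poisson process on $(0,x)$ with intensity $\nu$, because the $-\log U_i$ are standard exponential. They avoid $B$ with probability $\exp\{-\nu(B\cap(0,x))\}$. By (3), $\mathbb P(t_0U_0\le t)=te^{\nu(B)}$. Also $y'=-\mathbf 1_By/x$, so $(xy)'=\mathbf 1_{B^c}\,y$. Together with $y(1)=t$, this gives
$$K(x)=\mathbf 1_{B^c}(x)\,y(x),\qquad\Lambda(x)=xy(x). \tag{7}$$
Furthermore, $(yF)'=Kf+\mathbf 1_By\,(f-F/x)$. Integration over $(0,1)$ yields (4), since $y\le1$ and $F(0)=0$. The difference $f-F/x$ vanishes for uniform $F$ and is non-negative almost everywhere for $F\in\mathcal S$. ∎

### Proof of Theorem 2

We use the following form of the probability integral transform.

**Lemma 1.** Let $\rho$ be an atomless measure on $(0,1)$ of total mass $r\in(0,\infty)$, and let $h$ be measurable. Then $x\mapsto\rho\{u:u\prec_hx\}$ maps $\rho$ to Lebesgue measure on $[0,r]$.

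*Proof.* Normalize to $r=1$. The $i$-th moment of the image law is the probability that a specified one of $i+1$ independent draws from $\rho$ comes last in the order $\prec_h$. By symmetry this is $1/(i+1)$. These moments determine the uniform law. ∎

**Part (1.).** On each $[b,1]$ with $b>0$, the right-hand side of (5) is integrable in $x$ and uniformly Lipschitz in $\mu$. By Carathéodory's theorem, exactly one solution on $(0,1]$ passes through each point, and it depends continuously on its initial value. Hence $s\mapsto\mu_s(x)$ is an increasing homeomorphism of $\mathbb R$. So $\sigma$ is well defined, and
$$\{\sigma<s\}=\{g<\mu_s\},\qquad\{\sigma>s\}=\{g>\mu_s\}. \tag{8}$$
In particular, $\sigma$ is measurable. Each $\mu_s$ is non-decreasing, so $\sigma\ge g\ge0$.

*Step 1: an upper bound.* Fix $t$, and let $K=K(\cdot,t)$ belong to an $\mathcal S$-valid randomization. For any $s\ge0$, Theorem 1(1.) and $\Lambda'=K$ give, almost everywhere,
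$$(\mu_s\Lambda)'=\mu_sK+(g-\mu_s)_+\frac{\Lambda}{x}\ \ge\ \mu_sK+(g-\mu_s)_+K\ \ge\ gK. \tag{9}$$
Therefore $\int_0^1gK\le G(b)+st-\mu_s(b)\Lambda(b)$ for $b\in(0,1]$. If $b\ge b_s$, then $\mu_s(b)\Lambda(b)\ge0$. Taking $b=b_s$, or letting $b\downarrow0$ if $b_s=0$, we obtain
$$\int_0^1gK\le st+G(b_s). \tag{10}$$

*Step 2: $\tau_g$ is a score.* Put $r=-\log t$, $B=\{\tau_g>t\}$, and
$$s=s(t)=\sup\{s':\nu(\sigma<s')\le r\}.$$
Since $\sigma$ is finite and non-negative and $\nu$ has infinite mass, $0\le s<\infty$. By continuity from below, $\nu(\sigma<s)\le r$. There are two cases.

(i) Suppose $\nu(\sigma\le s)\ge r$. Choose $b\in[0,1]$ such that $B'=\{\sigma<s\}\cup\{x>b:\sigma(x)=s\}$ has $\nu(B')=r$. This set is an initial segment for $\prec_\sigma$, so $\tau_g\le t$ outside it. Lemma 1, applied to the restriction of $\nu$ to $B'$, gives $\tau_g>t$ almost everywhere on $B'$. Thus $\nu(B)=r$.

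(ii) Suppose $\nu(\sigma\le s)<r$. Then $\nu(\sigma<s')=\infty$ for every $s'>s$, since otherwise continuity from above would contradict the definition of $s$. Hence $B=\{\sigma\le s\}=\{\tau_g>0\}$.

In both cases (3) holds, so $Q_g^{\mathcal S}$ is exact and $\mathcal S$-valid. In both cases we also have, up to null sets,
$$\{\sigma<s\}\subseteq B\subseteq\{\sigma\le s\}. \tag{11}$$

*Step 3: the bound is attained.* Let $K$ now belong to $Q_g^{\mathcal S}$, and take $s=s(t)$. By (7), (8) and (11), almost everywhere $K=\Lambda/x$ on $\{g>\mu_s\}$ and $K=0$ on $\{g<\mu_s\}$. So (9) holds with equality.

If $b_s=0$, then $0\le\mu_s\le s$ and $\Lambda(0)=0$. Integration gives $\int_0^1gK=st$.

If $b_s>0$, then $\mu_s(b_s)=0$, and integration gives $\int_{b_s}^1gK=st$. On $(0,b_s)$ we have $\mu_s<0\le g$, so this interval does not meet $B$. By continuity in $s$, there is an $s'>s$ with $\mu_{s'}(b_s/2)<0$. Then $\{\sigma<s'\}\subseteq(b_s/2,1)$ has finite $\nu$-measure, which excludes case (ii). Hence $\nu(B)=r$, and (7) gives $K=1$ on $(0,b_s)$.

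In either situation (10) is an equality. Since $t$ was arbitrary, the assertions for $\mathcal S$ are proved.

**Part (2.).** The exchange argument below is a continuous analogue of the greedy principle of Edmonds (1970). The use of convex minorants is borrowed from isotonic regression (Robertson et al. 1988).

By Lemma 1, $\gamma$ is uniformly distributed under Lebesgue measure. Up to a null set, $\{g>s\}$ equals $A_r=\{\gamma>r\}$ with $r=|\{g\le s\}|$.

Fix $t$. Let $\mathcal K$ be the set of measurable $\varphi:(0,1)\to[0,1]$ such that
$$S(a):=\int_a^1(t-\varphi)\ge0\qquad\text{for all }a\in[0,1].$$
By Theorem 1(2.), these are the tests of level $t$ on $\mathcal C$. For $\varphi\in\mathcal K$ and all $r$ and $a$,
$$\int_{A_r}\varphi\le D_r(a)+t(1-a). \tag{12}$$
Equality holds if and only if
$$\varphi=1\text{ a.e. on }A_r\cap(0,a),\qquad\varphi=0\text{ a.e. on }A_r^c\cap(a,1),\qquad S(a)=0. \tag{13}$$
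Since $\int g\varphi=\int_0^\infty\int_{\{g>s\}}\varphi\,dx\,ds$, the expression in part (2.) is an upper bound for $V_g^{\mathcal C}(t)$.

The set $\mathcal K$ is weakly compact in $L^2$. From now on, let $\varphi$ maximize $\int\gamma\varphi$ over $\mathcal K$.

*Step 1: $S(0)=0$.* Otherwise, let $a_0>0$ be the first zero of $S$, which exists because $S(1)=0$. A sufficiently small increase of $\varphi$ on a subset of $(0,a_0-\eta)$, $\eta>0$, preserves $S\ge0$. Maximality therefore forces $\varphi=1$ almost everywhere on $(0,a_0)$. But then $S'=1-t>0$ there, contradicting $S(a_0)=0$.

*Step 2: for every $r$, some $a$ satisfies (13).* Let $b$ be the essential infimum of the set $A_r\cap\{\varphi<1\}$, and $b'$ the essential supremum of the set $A_r^c\cap\{\varphi>0\}$. If the first set is null, take $a=1$. If the second is null, take $a=0$.

Otherwise, fix $\eta>0$. Choose $\delta>0$ and sets of positive measure
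$$E\subseteq A_r\cap\{\varphi\le1-\delta\}\cap(0,b+\eta),\qquad E'\subseteq A_r^c\cap\{\varphi\ge\delta\}\cap(b'-\eta,1).$$
For small $\varepsilon>0$, the function $\varphi+\varepsilon(\mathbf 1_E/|E|-\mathbf 1_{E'}/|E'|)$ takes values in $[0,1]$ and has a strictly larger objective. The perturbation can lower $S$ only on $(b'-\eta,b+\eta)$, and by at most $\varepsilon$. By maximality, $[b'-\eta,b+\eta]$ must be non-empty and contain a zero of $S$. Letting $\eta\downarrow0$ gives a zero $a\in[b',b]$, and this $a$ satisfies (13).

It follows that $\int_{A_r}\varphi=\min_a\{D_r(a)+t(1-a)\}$ for every $r$. So $\varphi$ attains the upper bound, and (13) holds for every minimizer $a$.

*Step 3: identification of $\varphi$.* Let $a(r)$ be the largest minimizer of $D_r(a)-ta$. For $r<r'$, the function $D_r-D_{r'}$ is non-decreasing, which implies $a(r)\le a(r')$. Thus $a(\cdot)$ has at most countably many discontinuities, and $\gamma(x)$ avoids them for almost every $x$. Discard also the null sets in (13) for $a=a(r)$ and rational $r$. There are three possibilities.

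- If $x<a(\gamma(x))$, choose a rational $r<\gamma(x)$ with $x<a(r)$. Then (13) gives $\varphi(x)=1$.
- If $x>a(\gamma(x))$, choose a rational $r>\gamma(x)$ with $x>a(r)$. Then (13) gives $\varphi(x)=0$.
- If $x=a(\gamma(x))$, then $S(x)=0$. Since $S'=\varphi-t$ vanishes almost everywhere on $\{S=0\}$, we get $\varphi(x)=t$ for almost all such $x$.

The largest minimizer does not change when $D_r$ is replaced by its greatest convex minorant. Hence the three possibilities occur when $t>\ell^+(x)$, when $t<\ell^-(x)$, and when $\ell^-(x)\le t<\ell^+(x)$, respectively. In these cases the kernel of $Q_g^{\mathcal C}$ also equals $1$, $0$ and $t$.

Thus $K(\cdot,t)=\varphi$ almost everywhere, provided $|\{\ell^+=t\}|=0$. This excludes at most countably many $t$. Exactness, validity and attainment of the upper bound extend to those $t$ by right-continuity of $K(x,\cdot)$. For the last of these, note that the upper bound is continuous in $t$, because its integrand is dominated by $|\{g>s\}|$.

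**Part (3.).** If $x^*=0$, then $G\in\mathcal C$, and $c(t)=0$ is optimal. Assume $x^*>0$.

After adjoining $x^*$, the sets $\{g<s\}$ and $\{g\le s\}$ are intervals. For $r\in(0,1)$, let $s$ be the smallest number with $|\{g\le s\}|\ge r$. Enlarge the first interval within the second, to the left first and then to the right, until it has length $r$. Taking closures gives nested intervals $[l_r,l_r+r]$ containing $x^*$. Almost everywhere, $g\le s$ inside such an interval and $g\ge s$ outside.

Nestedness makes $l_r$ continuous and non-increasing. The ratio $l_r/(l_r+r)$ therefore decreases continuously from $1$ to $0$, strictly as long as it is positive. For $t\in(0,1)$, let $r$ solve $l_r/(l_r+r)=t$, and put $c(t)=l_r+r$. Then $c(t)$ is continuous and non-increasing, while $tc(t)$ is non-decreasing. Hence $K_{c(t)}(x,t)$ is non-decreasing and right-continuous in $t$. By the quantile transform, it is the kernel of a randomization. That randomization is exact and $\mathcal S$-valid because each $K_c$ is.

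Fix $t$, with its $c=c(t)$ and $s$. The function $h=s\mathbf 1_{(0,c]}+g\mathbf 1_{(c,1)}$ is non-negative and non-decreasing. Every $\varphi\in\mathcal K$ therefore satisfies
$$\int g\varphi\le t\int h+\int(g-h)_+=t\{sc+1-G(c)\}+G(ct)-sct=J_G(c,t).$$
Thus $V_g^{\mathcal C}(t)\le J_G(c(t),t)\le\max_cJ_G(c,t)\le V_g^{\mathcal S}(t)\le V_g^{\mathcal C}(t)$. ∎

### Proof of Corollary 2

We have $\mathbb E_\vartheta[\hat F_m(\lambda)]=\int K(x,\lambda)g(x)\,dx$, so Theorem 2 gives the first inequality and its case of equality. If $\pi F'\le g$ with $F\in\mathcal N$, validity gives $\int(1-K)g\ge\pi(1-\lambda)$. Hence $\pi^\star(\lambda)\ge\bar\pi$. Since $\mathcal N$ is a convex set, $\bar\pi\ge\pi_0$. It remains to show that $\limsup_{\lambda\uparrow1}\pi^\star(\lambda)\le\bar\pi$.

Let $\mathcal N=\mathcal S$, and take $s=s(\lambda)$ from Step 2 of part (1.). By (10), $t\le V(t)\le st+G(b_s)$ for all $t$, and the second inequality is an equality at $t=\lambda$. Letting $t\uparrow1$ yields $\pi^\star(\lambda)\le s(\lambda)$. Since $\nu(\sigma<s(\lambda))\le-\log\lambda$, we have $\limsup s(\lambda)\le s_0:=\operatorname{ess\,inf}\sigma$.

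By (8), $\mu_{s_0}\le g$ almost everywhere, so (5) gives $(x\mu_{s_0})'=g$. The function $x(\mu_{s_0}(x))_+$ is therefore absolutely continuous and star-shaped, with derivative between $0$ and $g$. It vanishes at $0$ and equals $s_0$ at $1$. Thus $s_0\le\bar\pi$.

Let $\mathcal N=\mathcal C$. Theorem 2(2.) gives
$$\pi^\star(\lambda)=\int_0^\infty\max_a\Big[1-a-\frac{|\{x>a:g(x)\le s\}|}{1-\lambda}\Big]ds.$$
As $\lambda\uparrow1$, the integrand decreases to $1-e(s)$. Here $e(s)$ is the essential supremum of the set $\{g\le s\}$, taken as $0$ if that set is null. The function $h(x)=|\{s>0:e(s)<x\}|$ is non-decreasing and at most $g$ almost everywhere. By dominated convergence and Fubini's theorem, $\pi^\star(\lambda)\to\int h\le\bar\pi$. ∎

### Proof of Theorem 3

Each $Q_n$ is selected from a countable family, so the construction is measurable. Resampling within bins replaces a cdf $F$ by its linear interpolant $\tilde F$. This preserves uniformity and convexity. It also preserves $\mathcal S$: on each bin, $\tilde F(x)/x$ has the monotone form $u+v/x$ and agrees with $F(x)/x$ at the positive endpoints, and on the first bin it is constant. Thus, given the past, every $Q_n$ is exact and $\mathcal N$-valid. So is the identity, which is used in the first step.

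(1.) Condition on the ordering. Let $\mathcal F_n$ be generated by the first $n$ $p$-values and their auxiliary variables. For $j=j_{n+1}\in I_0$, let $\Psi_n$ be the conditional cdf of $q_j$ given $\mathcal F_n$. Independence and validity give $\Psi_n(t)\le t$. Exactness and (A1) imply that $\Psi_n$ is continuous.

Hence $W_j=\Psi_n(q_j)\le q_j$ is uniform, independent of $\mathcal F_n$, and $\mathcal F_{n+1}$-measurable. The $W_j$ are therefore independent and uniform given the ordering, and thus unconditionally. If $p_j$ is uniform, $\Psi_n$ is the identity.

(2.) Now let $\mathcal F_n$ be generated by the first $n$ indices, $p$-values and auxiliary variables. Given $\mathcal F_n$, the next $p$-value has density $\bar g_n$, the average of the $m-n$ remaining $f_j$. Denote its cdf by $\bar G_n$, and put $v_n=\mathbb P(q_{j_{n+1}}\le t\mid\mathcal F_n)$. Orthogonality of martingale differences yields
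$$\mathbb E|\hat F_m(t)-V(t)|\le\frac1{2\sqrt m}+\frac1m+\frac1m\sum_{n=1}^{m-1}\mathbb E|v_n-V(t)|. \tag{14}$$

*Rule I.* For a test $\varphi$ and densities $f,f'$, we have $|\int\varphi(f-f')|\le\frac12\|f-f'\|_1$. The same bound holds for $|V_f^{\mathcal N}(t)-V_{f'}^{\mathcal N}(t)|$. Comparing both $v_n$ and $V(t)$ with $V^{\mathcal N}_{g_n}(t)$ gives
$$|v_n-V(t)|\le\tfrac12\|\Pi\bar g_n-\Pi g\|_1+\|g_n-\Pi g\|_1+\tfrac12\|g-\Pi g\|_1.$$
For a bin $I$, the indicators $\mathbf 1\{p_{j_i}\in I\}$ have mean $\int_Ig$. Their covariances are non-positive, because the indices are sampled without replacement. By the Cauchy–Schwarz inequality, $\mathbb E\|g_n-\Pi g\|_1\le\sqrt{k/n}$.

Next, $\Pi\bar g_n$ is the conditional mean of the histogram of the remaining $p$-values. Jensen's inequality gives $\mathbb E\|\Pi\bar g_n-\Pi g\|_1\le\sqrt{k/(m-n)}$. Insert these bounds in (14) and use $\sum_{n<m}n^{-1/2}\le2\sqrt m$.

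*Rule II.* For any cdfs $F$ and $\tilde F$, we have $|J_F-J_{\tilde F}|\le2\|F-\tilde F\|_\infty$. Let $\hat G_n$ be the ecdf of the first $n$ $p$-values. Theorem 2(3.) and the choice of $G_n$ give
$$|v_n-V(t)|\le2\|\bar G_n-G\|_\infty+4\|G_n-G\|_\infty,\qquad\|G_n-G\|_\infty\le2\|\hat G_n-G\|_\infty+1/n.$$
We need two standard estimates.

First, for $n$ independent real variables, the expected supremum distance between their ecdf and their average cdf is at most $4/\sqrt n$. Indeed, symmetrization bounds it by $2/n$ times the expected maximal absolute value of an $n$-step simple random walk. The latter is at most $2\sqrt n$ by Doob's $L^2$ inequality.

Second, the average of the $F_j$ over a uniformly random set of $n$ indices has expected supremum distance at most $4/\sqrt n$ from $G$. For indices sampled with replacement, this follows from Jensen's inequality and the first estimate for an independent sample from $G$. It carries over by Hoeffding's comparison theorem: for a finite population in a vector space, the mean of a convex function of the sample sum is no larger without replacement than with replacement (van der Vaart and Wellner 1996, Proposition A.1.9).

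Consequently $\mathbb E\|\hat G_n-G\|_\infty\le8/\sqrt n$, and
$$\mathbb E|v_n-V(t)|\le\frac8{\sqrt{m-n}}+\frac{68}{\sqrt n}.$$
Inserting this in (14) gives the bound $154/\sqrt m$. ∎

### Proof of Theorem 4

(1.) Fix $j$, and treat the other $p$-values, drawn independently from $g$, as auxiliary variables. Then $q_j$ is an $\mathcal N$-valid randomization of $p_j$. Hence $\mathbb P(q_j\le\lambda)\le V(\lambda)$.

(2.) Fix $j$. Let $\beta(\theta,\eta)=\mathbb P(q_j\le\lambda)$ when $Z_j$ has mean $\theta$ and all other coordinates have mean $\eta$. Validity gives $\beta(0,\eta)\le\lambda$. Put
$$\Delta(\eta)=\partial_\theta\beta(0,\eta)=\mathbb E_{0,\eta}[Z_j\mathbf 1\{q_j\le\lambda\}].$$
For standard normal $Z$, we have $|\partial_\theta^2\beta|\le\mathbb E|Z^2-1|\le1$. The laws of the other coordinates at $\eta=\delta$ and $\eta=-\delta$ have total variation distance $2\Phi(\delta\sqrt{m-1})-1\le\delta\sqrt m$. Since $\mathbb E|Z|\le1$, it follows that $|\Delta(\delta)-\Delta(-\delta)|\le\delta\sqrt m$.

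If all means equal $-\delta$, then $V(\lambda)=\lambda$. If all equal $\delta$, then $V(\lambda)\ge\Phi(\delta+\Phi^{-1}(\lambda))\ge\lambda+w\delta-\delta^2/2$. By Taylor's formula, the two differences $V(\lambda)-\mathbb P(q_j\le\lambda)$ sum to at least
$$\delta(w-\delta\sqrt m)-\tfrac32\delta^2.$$
For $\delta=w/(5\sqrt m)$, this is at least $w^2/(10\sqrt m)$. Average over $j$, take the larger of the two differences, and divide by $1-\lambda$.

(3.) Let $f_+$ and $f_-$ be the densities of Example 1 for the means $1$ and $-1$. Let $\varphi_\pm(x)$ be the probability of $q_j\le\lambda$ when $p_j=x$ and the other $p$-values are independent with density $f_\pm$.

Draw $p_j$ from any $F\in\mathcal N$. Then draw the others independently from $f_+$ if $\varphi_+(p_j)\ge\varphi_-(p_j)$, and from $f_-$ otherwise. Validity under these joint laws shows that $\max(\varphi_+,\varphi_-)$ has level $\lambda$ on $\mathcal N$. Hence, at the two independent configurations with all means $1$ or all means $-1$, the differences $V(\lambda)-\mathbb P(q_j\le\lambda)$ sum to at least
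$$\kappa=V^{\mathcal N}_{f_+}(\lambda)+V^{\mathcal N}_{f_-}(\lambda)-2V^{\mathcal N}_{(f_++f_-)/2}(\lambda)\ge0.$$

If $\kappa=0$, the optimal test for $(f_++f_-)/2$ from Theorem 2 would be optimal for both $f_+$ and $f_-$. By the Neyman–Pearson lemma, optimality for $f_+$ forces it to equal $\mathbf 1\{x\le\lambda\}$ almost everywhere. Its integral against $f_-$ is then below $\lambda=V^{\mathcal N}_{f_-}(\lambda)$, a contradiction. So $\kappa>0$, and averaging over $j$ gives the lower bound $\kappa/\{2(1-\lambda)\}$. ∎

## References

Arias-Castro, E., Jiang, H. (2021). Extending the Patra–Sen approach to estimating the background component in a two-component mixture model. arXiv:2106.13925.

Dickhaus, T. (2013). Randomized p-values for multiple testing of composite null hypotheses. *J. Statist. Plann. Inference* 143, 1968–1979.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 69–87. Gordon and Breach.

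Ellis, J. L., Pecanka, J., Goeman, J. J. (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. *Biostatistics* 21, e65–e79.

Gao, Z., Roquain, E. (2026). On min-Storey estimators for multiple testing and conformal novelty detection. arXiv:2603.17984.

Genovese, C., Wasserman, L. (2004). A stochastic process approach to false discovery control. *Ann. Statist.* 32, 1035–1061.

Habiger, J., Rudra, P. (2026). Minimally discrete and minimally randomized p-values. arXiv:2602.18656.

Hoang, A.-T., Dickhaus, T. (2020). On the usage of randomized p-values in the Schweder–Spjøtvoll estimator. arXiv:2004.08256. Published in *Ann. Inst. Statist. Math.* 74 (2022). Theorem numbers refer to the April 2020 version.

Hore, R., Wang, R., Ramdas, A. (2026). Online monotone density estimation and log-optimal calibration. arXiv:2602.08927.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

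Meah, I., Döhler, S. (2026). Improved null proportion estimators for multiple discrete tests with plug-in FDR control. arXiv:2307.13557.

Nelsen, R. B. (2006). *An Introduction to Copulas*, 2nd ed. Springer.

Ochieng, D. (2024). Multiple testing of interval composite null hypotheses using randomized p-values. arXiv:2401.01713.

Ochieng, D., Hoang, A.-T., Dickhaus, T. (2024). Multiple testing of composite null hypotheses for discrete data using randomized p-values. *Biom. J.* 66.

Robertson, T., Wright, F. T., Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.

Schweder, T., Spjøtvoll, E. (1982). Plots of P-values to evaluate many tests simultaneously. *Biometrika* 69, 493–502.

Storey, J. D., Taylor, J. E., Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Stat. Soc. B* 66, 187–205.

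Tian, J., Ramdas, A. (2019). ADDIS: an adaptive discarding algorithm for online FDR control with conservative nulls. *Adv. Neural Inf. Process. Syst.* 32.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, H., Ramdas, A. (2026). E-values and sequential power-one tests for monotonicity and unimodality. arXiv:2604.20612.

Zhao, Q., Small, D. S., Su, W. (2019). Multiple testing when many p-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. *J. Amer. Statist. Assoc.* 114, 1291–1304.
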